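\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Minimax Regret of Decision Making with Funnel Structure:\\
Transfer, Fine-Tune or Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual bandit with funnel structure, a reward is earned only when a
user passes several successive layers, and the deep layers are rarely observed.
Xu, Meisami and Tewari bounded the regret of a multi-task algorithm for this
problem. Their bound needs an eigenvalue condition, contains a term exponential
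in the depth, and has no matching lower bound.

For the logistic link we determine the minimax regret up to logarithmic
factors, jointly in the horizon $T$, the number of arms $A$, the dimension $d$,
the depth, the conversion rates and the distances between layers. No eigenvalue
condition or minimum horizon is needed. The regret is at most
$\tilde O(\sqrt{AdTp})$, where $p$ bounds the probability of a final
conversion, and it can be exponentially smaller in the depth when the layers
are similar. For general links our upper and lower bounds agree up to a further
factor $\sqrt d$.
\end{abstract}

\section{Introduction}

A marketing email pays off only if it is opened, then clicked, and then
followed by a purchase. Each step loses most of the remaining users, so the
event that matters is the one seen least often. \citet{xu} modelled this as a
contextual bandit with \emph{funnel structure}. Each of $A$ arms has $J$
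layers, each layer is a generalized linear model in dimension $d$, and the
parameters of different layers are known to be close. Their main result
(Theorem~3 there) bounds the regret after $T$ rounds by
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\sqrt d}{\bar\lambda}\sum_{a,j}\sqrt{n_{a,j}}
+\frac{dJ}{\bar\lambda^2}\sum_{a,j}\frac1{\bar p_{a,j}^2}\Big)
-\sum_{a,j}\Delta_{a,j}.
\end{equation}
Here $n_{a,j}$ counts observations of layer $j$ of arm $a$, $\bar p_{a,j}$ is
the probability of reaching that layer, $\bar\lambda$ is a lower bound on
covariance eigenvalues, and $\Delta_{a,j}$ is a credit for transfer that
depends on the run of the algorithm. Contexts in the unit ball have
$\bar\lambda\le1/d$. The first term is therefore of order at least
$d^{3/2}\sqrt{AT}$ when pulls are spread over the arms, and the second is
exponential in $J$.

We replace \eqref{eq:old} by the optimal rate. Suppose, for example, that the
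link is logistic, that the parameters of layers $k-1$ and $k$ are within
distance $q_k$, and that $p_k$ is the product of the largest conversion rates
of the first $k$ layers. Under a compatibility condition on these rates, the
minimax regret is, up to logarithmic factors,
\begin{equation}\label{eq:seq}
Tp_J\min\Big\{1,\ \sum_{k=1}^J(J-k+1)
\min\Big\{q_k,\Big(\frac{A^2q_k^2}{Tp_k}\Big)^{1/4},
\Big(\frac{Ad}{Tp_k}\Big)^{1/2}\Big\}\Big\}.
\end{equation}

\paragraph{Bandits with layered feedback.}
Funnel feedback resembles that of conjunctive cascading bandits.
\citet{liu23,liu24} remove inverse observation probabilities from the regret in
linear and logistic versions of that model, by weighting each error with the
probability of observing it. We use the same weighting. Their leading term is
$\sqrt T$ times the total dimension, which is $AJd$ here. It reflects neither
the rarity of rewards nor the similarity of layers.

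\paragraph{Multi-task learning.}
\citet{deshmukh} and \citet{sessa} give regret bounds that improve with task
similarity. In their settings the reward is not a product over tasks observed
at exponentially different rates. Starting a data-poor task from the solution
of a data-rich one is an established idea \citep{kuzborskij,bastani}. We need
to repeat this step along a chain of layers without compounding the error.

\paragraph{Contextual bandits.}
For one layer with a shared parameter, \citet{li17} and \citet{jun} obtain a
leading term $\tilde O(\sqrt{dT})$ under an eigenvalue condition. \citet{bae}
remove the condition for the logistic link, with regret
$\tilde O(\sqrt{dT}+d^{5/2})$. First-order bounds \citep{fk,bakhtiari} exploit
small losses or rewards. A bound of the form in \citet{fk}, applied to the final
reward with $AJd$ parameters, has leading term $A\sqrt{JdTp_J}$. This exceeds
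our worst case by $\sqrt{AJ}$ even before any transfer. Inverse gap weighting
and the dimension-free $T^{3/4}$ regime go back to \citet{abe}, and our epoch
scheme follows \citet{simchi}.

\paragraph{Our contributions.}
\begin{enumerate}
\item We give a polynomial-time algorithm whose regret is an explicit function
of the pairwise distances between layers (Theorem~\ref{thm:upper}). It is at
most $\tilde O(\sqrt{AdTp_J})$ for the logistic link and
$\tilde O(d\sqrt{ATp_J})$ for general links, with no additive term.
\item We prove a lower bound that matches in all of $A,d,J,T$, the rates and
the distances for the logistic link, and in all but $d$ for general links
(Theorem~\ref{thm:lower}). This covers both the sequential and the clustered
dependency of \citet{xu}.
\item We show that their ``transfer or learn'' alternative misses a third
regime, the middle term of \eqref{eq:seq}, in which a transferred estimate
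should be fine-tuned.
\end{enumerate}

\section{Formulation}

\paragraph{Contextual bandit with funnel structure.}
Let $A,d,T\ge2$ and $J\ge1$. In round $t$ the agent sees a context $x_t$, drawn
independently from an unknown distribution on the unit ball of $\R^d$, and
picks $a_t\in[A]$. Independent variables
$z_j\sim\mathrm{Bernoulli}(Z_j^{a_t}(x_t))$ are drawn, and the agent observes
$r_j=z_1\cdots z_j$ for $j\in[J]$. We set $r_0=1$. With
$P_j(x,a)=\prod_{i\le j}Z_i^a(x)$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\big[\max_aP_J(x_t,a)-P_J(x_t,a_t)\big].
\]

\paragraph{Assumptions.}
Layer $j$ of arm $a$ has an unknown parameter $\theta^*_{a,j}\in\R^d$. Put
$\theta^*_{a,0}=0$ and $u_j(x,a)=x^T\theta^*_{a,j}$. Fix $S\ge1$.

\begin{aspt}[Generalized linear model]\label{a:glm}
The known link $\mu:\R\to[0,1]$ satisfies $0<c_\mu\le\mu'\le\kappa$ on
$[-S-1,S+1]$. For known $\tau_j\in(0,1]$,
\[
Z_j^a(x)=\mu_j(u_j(x,a)),\qquad \mu_j=\frac{\tau_j\mu}{1-\mu+\tau_j\mu}.
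\]
\end{aspt}

\begin{aspt}[Similarity]\label{a:sim}
A known pseudometric $D$ on $\{0,\dots,J\}$ satisfies $D_{j0}\le S$ and
$\|\theta^*_{a,j}-\theta^*_{a,k}\|_2\le D_{jk}$ for all $a,j,k$.
\end{aspt}

\begin{aspt}[Conversion caps]\label{a:cap}
For known $\bar u_j\in[-D_{j0},D_{j0}]$, we have $u_j(x,a)\le\bar u_j$ for all
$a,j$ and almost every $x$.
\end{aspt}

The model of \citet{xu} with a bounded hypothesis class $\Theta_0$ is the case
$\tau_j=1$, $D_{jk}=\sup_{\Theta_0}\|\theta_j-\theta_k\|_2$ and
$\bar u_j=D_{j0}$. Assumption~\ref{a:cap} then holds automatically. The factor
$\tau_j$ multiplies the odds of layer $j$, so for the logistic link it is an
intercept $\log\tau_j$. It lets a short funnel have very rare conversions.

\paragraph{Notation.}
Constants $c,C>0$ depend only on $S,c_\mu,\kappa$. For $\delta\in(0,1)$ let
$L=\lceil\log(AdT/\delta)\rceil$. Let $\gamma=1$ if $\mu$ is logistic and
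$\gamma=d$ otherwise. Define
\[
\rho_j=\mu_j(\bar u_j),\qquad p_j=\rho_1\cdots\rho_j,\qquad
\nu_j=P_j/p_j,\qquad p_0=\nu_0=1.
\]
On $[-S,S]$ we have $c_\mu\le\mu\le1-c_\mu$ and $\mu_j\le\mu$. Also
$(\log\mu_j)'=\mu'/[\mu(1-\mu+\tau_j\mu)]$. Hence
\begin{equation}\label{eq:basic}
c\le(\log\mu_j)'\le C,\qquad \rho_j\le1-c_\mu,\qquad
c\,\nu_{j-1}\le\nu_j\le\nu_{j-1}\le1.
\end{equation}
Put $K=\min\{J,\lceil c_\mu^{-1}\log(S^2T)\rceil\}\le C\log T$. Layers beyond
$K$ are essentially unobserved:
\begin{equation}\label{eq:K}
Tp_k<S^{-2}\quad\text{for }K<k\le J.
\end{equation}

\paragraph{The rate.}
Let $D_{j,<k}=\min_{0\le i<k}D_{ji}$, and define
\begin{gather*}
\phi(q,n)=\min\Big\{q,\Big(\frac{A^2q^2}{n}\Big)^{1/4},
\Big(\frac{Ad}{n}\Big)^{1/2}\Big\},\qquad
\eps_j(n)=\max_{1\le k\le j}\phi(D_{j,<k},np_k),\\
\cR(T)=Tp_J\min\Big\{1,\sum_{j=1}^J\eps_j(T)\Big\}.
\end{gather*}
Layers before $k$ leave a part of $\theta^*_{a,j}$ of size $D_{j,<k}$
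undetermined, and only about $np_k$ of $n$ rounds carry information on that
part. The function $\phi$ is the resulting error.

\section{Supervised learning}

We first study prediction. Fix a weight function $\omega(x,a)\in(0,1]$ and a
default policy. The bandit algorithm will supply both. Errors are measured in
the seminorm
\[
\|h\|_\omega^2=\E_x\max_a\ \omega(x,a)h(x,a)^2.
\]

To \emph{probe arm $a$ at layer $k$}, toss a coin with success probability
$\omega(x,a)$. On failure, follow the default policy and record nothing. On
success, play $a$. Record the label $1$ if $r_k=1$. If $r_{k-1}=1$ and $r_k=0$,
record the label $0$ with probability $\tau_k$. The two labels have
probabilities $\omega P_k$ and $\omega P_k(1-\mu(u_k))/\mu(u_k)$, so
\begin{equation}\label{eq:probe}
\Pr(\text{a label is recorded}\mid x,a)=\frac{\omega p_k\nu_k}{\mu(u_k)},
\end{equation}
and a recorded label is $\mathrm{Bernoulli}(\mu(u_k))$.

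Given estimates $\hat\theta_{a,j}$, the \emph{plug-in estimates} are
$\hat u_j(x,a)$, the projection of $x^T\hat\theta_{a,j}$ on $[-S,\bar u_j]$,
and $\hat\nu_j=\prod_{i\le j}\mu_i(\hat u_i)/\rho_i$. All factors lie in
$[0,1]$, so telescoping and \eqref{eq:basic} give
\begin{equation}\label{eq:tele}
|\hat\nu_J-\nu_J|\le C\sum_{j=1}^J\nu_j|\hat u_j-u_j|.
\end{equation}

\subsection{A single layer}

Set $\alpha=\exp(-S-5)$, $\lambda=C_1L^4$ and $\beta=C_2\sqrt\gamma L^2$, where
$C_1$ and then $C_2$ are sufficiently large constants. Consider fixed points
$x_1,\dots,x_n$ in the unit ball, $n\le T$, with independent labels
$z_t\sim\mathrm{Bernoulli}(\mu(x_t^T\theta^*))$ and $\|\theta^*\|_2\le S$. Let
$V_t=\lambda I+\alpha\sum_{s\le t}x_sx_s^T$.

For the logistic link we use a randomized residual. Let $\chi$ be the odd
function with $\chi(v)=v$ on $[0,S+1]$ and $\chi(v)=S+1+\tanh(v-S-1)$ for larger
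$v$. Given a prediction $v$ and a label $z$, set $\sigma=2z-1$ with probability
$\exp\{-[S+2+(2z-1)\chi(v)]/2\}$, and $\sigma=0$ otherwise. Draw $\zeta^0$ from
the Laplace density $f_0(y)=\exp(-|y|)/2$, and return
\[
Y(v,z)=\sigma+\zeta^0+\chi(v)-v.
\]
Every call uses fresh randomness. The thinning is a variant of local
case-control sampling \citep{fithian}. It makes the law of $Y$ reflect when a
small prediction error changes sign. The estimator is $\bar\theta=\theta_n$,
where
\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad
\theta_t=\theta_{t-1}+V_t^{-1}x_t\,Y(x_t^T\theta_{t-1},z_t).
\end{equation}

For other links we follow \citet{filippi}, and let $\bar\theta$ minimize
$\|\Psi(\theta)\|_{V_n^{-1}}$ over $\|\theta\|_2\le S$, where
$\Psi(\theta)=\sum_tx_t(z_t-\mu(x_t^T\theta))$. One may instead minimize, over
the same ball, the convex function with gradient $-\Psi$. The next lemma holds
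for either choice, and the algorithm uses the convex one.

\begin{lem}\label{lem:single}
For each fixed $x$, we have
$|x^T(\bar\theta-\theta^*)|\le\beta\|x\|_{V_n^{-1}}$ with probability at least
$1-C(AdT)^{-5}$.
\end{lem}

In the logistic case, the proof splits the error into symmetric noise and a
remainder. This splitting survives when the recursion moves from one layer to
another, which is what we need for transfer.

\subsection{Multi-task learning algorithm}

For each target layer $j$, Algorithm~\ref{alg:mtl} starts from the closest layer
that has enough data to be learned alone. It then fine-tunes through deeper
layers, at least halving the distance to $j$ at each stage, and stops when that
distance is within the target accuracy. The sampling rule in Step~1 ignores the
labels of the current batch, as in \citet{auer} and \citet{zanette}.

\begin{algorithm}[t]
\caption{Learn, fine-tune and transfer}\label{alg:mtl}
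Input: weight $\omega$, default policy, batch length $n\le T$. The algorithm
uses $2Kn$ rounds. Ties go to the smallest index.
\begin{enumerate}
\item \emph{Learn.} Let $\bar\nu_0=1$ and let $\cG_0$ contain all pairs $(x,a)$.
For $k=1,\dots,K$:
\begin{enumerate}
\item Set $V_{a,k}=\lambda I$ for all $a$. For $n$ rounds, probe at layer $k$
an arm maximizing
$\omega\,\bar\nu_{k-1}\one_{\cG_{k-1}}\|x\|^2_{V_{a,k}^{-1}}$. When a label is
recorded, add $\alpha xx^T$ to the matrix of that arm.
\item Compute $\bar\theta_{a,k}$ from the labels of arm $a$ in this batch, as in
Lemma~\ref{lem:single}. Let $\bar\nu_k$ be the plug-in estimate from
$(\bar\theta_{a,i})_{i\le k}$. Set $w_k(x,a)=\beta\|x\|_{V_{a,k}^{-1}}$ and
$\cG_k=\cG_{k-1}\cap\{w_k\le1/L\}$.
\end{enumerate}
\item \emph{Collect.} For $k=1,\dots,K$, spend $n$ rounds probing independent
uniform arms at layer $k$. Call these rounds uniform batch $k$.
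\item \emph{Fine-tune and transfer.} For each $j\in[J]$, with $\eps=\eps_j(n)$:
\begin{enumerate}
\item Let $k_0$ be the largest $k\in[j]$ with $np_k\eps^2\ge Ad$, or $0$ if
there is none. Let $i_0$ minimize $D_{ji}$ over $0\le i\le k_0$. Set
$\hat\theta_{a,j}=\bar\theta_{a,i_0}$ and
$W_a^{-1}=V_{a,i_0}^{-1}+\eps^2I/(S^2\lambda)$. Here $\bar\theta_{a,0}$,
$V_{a,0}^{-1}$ and $w_0$ are zero.
\item If $\mu$ is logistic, repeat for $s=1,2,\dots$ while
$D_{j,i_{s-1}}>2\eps$. Let $i_s$ be the smallest index with
$D_{j,i_s}\le D_{j,i_{s-1}}/2$. Draw $N_s$ uniformly from $\{0,\dots,n-1\}$. For
each labelled probe $(x,a,z)$ in the first $N_s$ rounds of uniform batch $i_s$,
in order, update
\[
\hat\theta_{a,j}\leftarrow\hat\theta_{a,j}
+W_a^{-1}x\,Y(x^T\hat\theta_{a,j},z).
\]
\end{enumerate}
\end{enumerate}
Return the plug-in estimates $\hat u_1,\dots,\hat u_J$ and $\hat\nu_J$.
\end{algorithm}

\subsection{Upper bound on prediction error}

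The probability of reaching a layer is unknown, and it can vary over contexts
and arms by a factor exponential in the depth. Step~1 does not pay for this
variation.

\begin{lem}\label{lem:design}
For $k\le K$, we have
$\E\|\sqrt{\nu_k}\min\{1,w_k\}\|_\omega^2\le C\gamma L^7Ad/(np_k)$.
\end{lem}

\begin{thm}[Prediction error]\label{thm:pred}
Under Assumptions~\ref{a:glm}--\ref{a:cap}, Algorithm~\ref{alg:mtl} satisfies
\[
\E\|\sqrt{\nu_j}\,(\hat u_j-u_j)\|_\omega^2\le C\gamma L^7\eps_j(n)^2
\qquad\text{for all }j\in[J].
\]
\end{thm}

There can be logarithmically many fine-tuning stages, so losing a constant
factor in each would give a polynomial loss. In Appendix~\ref{app:pred} we show
that the product of the factors over all stages is bounded.

Define $\Gamma(n)=C_3\sqrt\gamma L^{7/2}\sum_j\eps_j(n)$. For a large enough
constant $C_3$, Theorem~\ref{thm:pred}, \eqref{eq:tele} and Minkowski's
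inequality give
\begin{equation}\label{eq:whole}
\E\|\hat\nu_J-\nu_J\|_\omega^2\le\Gamma(n)^2/32.
\end{equation}
The definition of $\phi$ also gives
\begin{equation}\label{eq:scale}
\Gamma(n)\le\sqrt{n'/n}\;\Gamma(n')\qquad\text{for }n\le n'.
\end{equation}

\section{Regret Analysis for Contextual Bandit}

\subsection{Gap-weighted algorithm}

Algorithm~\ref{alg:cb} calls Algorithm~\ref{alg:mtl} with weights that are small
on arms that look bad. We assume $\Gamma>0$, since otherwise all parameters are
zero and there is no regret.

\begin{algorithm}[t]
\caption{Gap-weighted funnel bandit}\label{alg:cb}
Let $\hat f_0$ be the plug-in estimate of $\nu_J$ with all parameters zero. For
epochs $\ell=0,1,\dots$, until $T$ rounds have been played:
\begin{enumerate}
\item Set $\Gamma_\ell=\Gamma(2^\ell)$,
$\hat g_\ell(x,a)=\max_{a'}\hat f_\ell(x,a')-\hat f_\ell(x,a)$ and
$\omega_\ell=\Gamma_\ell/(\Gamma_\ell+\hat g_\ell)$.
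\item Run Algorithm~\ref{alg:mtl} on fresh rounds $64L+1$ times, with weight
$\omega_\ell$, batch length $2^\ell$, and the greedy policy of $\hat f_\ell$ as
default.
\item Let $\hat f_{\ell+1}$ be the pointwise median of the returned estimates
$\hat\nu_J$.
\end{enumerate}
\end{algorithm}

\subsection{Regret analysis}

\begin{thm}[Regret]\label{thm:upper}
Under Assumptions~\ref{a:glm}--\ref{a:cap}, with probability at least
$1-\delta$, Algorithm~\ref{alg:cb} satisfies
\[
\Reg(T)\le CL^6\sqrt\gamma\;\cR(T).
\]
For $\delta=1/T$ the same bound holds for $\E\Reg(T)$. Moreover,
$\cR(T)\le C\sqrt{AdTp_J}$ for every $D$.
\end{thm}

A lower bound in terms of $p_j$ requires that the similarity constraints allow
the caps to be attained. We ask for this with a constant margin. The condition
below always holds for $\bar u_j=0$, and in that case the $\tau_j$ can produce
any rates $\rho_j\in(0,\mu(0)]$.

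\begin{thm}[Tightness]\label{thm:lower}
Put $\bar u_0=0$ and suppose $|\bar u_j-\bar u_k|\le D_{jk}/2$ for all $j,k$. For
every link in Assumption~\ref{a:glm} and every agent, some instance satisfying
Assumptions~\ref{a:glm}--\ref{a:cap} has
\[
\E\Reg(T)\ge c\,\cR(T)/\log^{5/2}(AdT).
\]
\end{thm}

For bounded $J$ the condition on the caps is unnecessary when $\bar u_j\ge0$,
which includes the model of \citet{xu}. Indeed, the instances with caps $0$ form
a subclass, and by \eqref{eq:basic} passing to it decreases $\cR(T)$ by at most
a factor $\exp(CJ)$.

\begin{cor}\label{cor}
Let $\mu$ be logistic and $|\bar u_j-\bar u_k|\le D_{jk}/4$. In the following
cases the minimax expected regret has the stated value up to constants and
powers of $\log(AdT)$.
\begin{enumerate}
\item \textbf{Sequential dependency.} Suppose
$\|\theta^*_{a,j}-\theta^*_{a,j-1}\|_2\le q_j$ and $\sum_jq_j\le S$, so that
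$D_{jk}=\sum_{k<i\le j}q_i$ for $k\le j$. The value is \eqref{eq:seq}.
\item \textbf{Clustered dependency.} Suppose each arm has an unknown center
within distance $q_j$ of $\theta^*_{a,j}$ for $0\le j\le J$, and
$q_0+q_j\le S$ for $j\ge1$, so that $D_{jk}=q_j+q_k$ for $j\ne k$. The value is
\[
Tp_J\min\Big\{1,\sum_{j=1}^J\Big[\phi(q_j,Tp_j)
+\max_{1\le k\le j}\phi\big(\min_{0\le i<k}q_i,\,Tp_k\big)\Big]\Big\}.
\]
\end{enumerate}
\end{cor}

For large $T$, unrelated layers have regret of order $\sqrt{AdTp_J}$, while
identical layers have regret of order $Jp_J\sqrt{AdT/p_1}$. The ratio
$J\sqrt{p_J/p_1}$ is exponentially small in the depth.

When $d>A$, the three terms of $\phi(q,n)$ are active for $n\le A^2/q^2$
(transfer), $A^2/q^2\le n\le d^2/q^2$ (fine-tune) and $n\ge d^2/q^2$ (learn). At
$n=Ad/q^2$, the better of the two outer terms exceeds the middle one by
$(d/A)^{1/4}$.

\section{Discussion}

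We have determined the minimax regret of logistic funnels up to logarithmic
factors, and with it the value of similarity between layers. Several questions
remain. For other links there is a gap of at most $\sqrt d$, because the
symmetry we use is a special property of the logistic function. We have not
optimized the logarithms or tracked the dependence on $S,c_\mu,\kappa$. Our
bounds are expressed through known caps and distances, and adaptation to smaller
unknown values is not addressed. The results are theoretical, and we have not
evaluated the algorithm on data.

\appendix
\section{Missing Proofs}

An event is \emph{negligible} if its probability is at most $C(AdT)^{-5}$. The
letter $e$ always denotes an error.

\subsection{Proof of Lemma \ref{lem:single}}

The next three lemmas concern the logistic link. They are stated so that they
also apply across layers.

\begin{lem}[The residual]\label{lem:Q}
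There is a function $Q(u,e,\zeta)$ on $[-S,S]\times\R^2$ with the following
properties.
\begin{enumerate}
\item[(a)] If $z\sim\mathrm{Bernoulli}(\mu(u))$ and $\zeta\sim f_0$, then
$Y(u+e,z)$ and $Q(u,e,\zeta)$ have the same law.
\item[(b)] $-8\le\partial_eQ\le-2\alpha$ and $0<\partial_\zeta Q\le8$.
\item[(c)] $Q(u,-e,-\zeta)=-Q(u,e,\zeta)$ for $|e|\le1$.
\item[(d)] The function $H(u,e)=-\partial_e\E_\zeta Q(u,e,\zeta)$ is at least
$2\alpha$, and $\log H$ is $C$-Lipschitz in $(u,e)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\chi=\chi(u+e)$. The probabilities of $\sigma=\pm1$ are
\[
\pi_\pm=\exp\Big(-\frac{S+2}2\Big)\frac{\exp(\pm(u-\chi)/2)}{2\cosh(u/2)}.
\]
Their average $\bar\pi$ lies in $[\exp(-S-1)/2,\,1/2]$. Let $F_0$ be the Laplace
distribution function. Then $\sigma+\zeta^0$ has distribution function
\[
F(y)=F_0(y)-\pi_+[F_0(y)-F_0(y-1)]+\pi_-[F_0(y+1)-F_0(y)].
\]
Put $Q_0=F^{-1}(F_0(\zeta))$ and $Q=Q_0+\chi-(u+e)$. This gives (a).

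Since $\log f_0$ is $1$-Lipschitz, both brackets and the density $F'(y)$ are
within a factor $\exp(1)$ of $f_0(y)$. Also
$\partial_\chi\pi_\pm=\mp\pi_\pm/2$. Hence
$-\partial_\chi Q_0=\partial_\chi F/F'$ is within a factor $\exp(2)$ of
$\bar\pi$, and lies in $[2\alpha,8]$. Now
\[
-\partial_eQ=\chi'\cdot(-\partial_\chi Q_0)+(1-\chi'),\qquad 0\le\chi'\le1,
\]
which proves the first part of (b). From $F_0(y-1)\le F(y)\le F_0(y+1)$ we get
$|Q_0-\zeta|\le1$. Thus $\partial_\zeta Q=f_0(\zeta)/F'(Q_0)\le\exp(2)<8$.

If $|e|\le1$, then $\chi=u+e$, and changing the sign of $e$ exchanges $\pi_+$
and $\pi_-$. This reflects the law of $\sigma+\zeta^0$ and proves (c). Finally,
$\E_\zeta Q=\pi_+-\pi_-+\chi-(u+e)$, so $H=\chi'\bar\pi+1-\chi'$. This function
is at least $2\alpha$ and has bounded partial derivatives, which proves (d).
\end{proof}

Call a sequence $(x_t,V_t)$ \emph{admissible} if $\|x_t\|_2\le1$,
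$V_t\succeq\lambda I/2$ and $V_t\preceq V_{t-1}+\alpha x_tx_t^T$. The matrices
are allowed to decrease.

\begin{lem}[Stability]\label{lem:stab}
Let $(x_t,V_t)$ be admissible, and let $G_t(e,\zeta)$ satisfy the derivative
bounds in Lemma~\ref{lem:Q}(b). Take two solutions of
$e_t=e_{t-1}+V_t^{-1}x_tG_t(x_t^Te_{t-1},\zeta_t)$, driven by $(\zeta_t)$ and
$(\zeta'_t)$. Their difference $\Delta_t$ satisfies
\[
\|\Delta_t\|_{V_t}^2\le\|\Delta_0\|_{V_0}^2
+\frac{64}\alpha\sum_{s\le t}(\zeta_s-\zeta'_s)^2.
\]
\end{lem}

\begin{proof}
Let $v=x_t^T\Delta_{t-1}$. The two values of $G_t$ differ by $-\eta v+h$, where
$\eta\in[2\alpha,8]$ and $|h|\le8|\zeta_t-\zeta'_t|$. Expanding the square,
\[
\|\Delta_t\|_{V_t}^2-\|\Delta_{t-1}\|_{V_{t-1}}^2
\le\alpha v^2-4\alpha v^2+2vh+\frac4\lambda(64v^2+h^2).
\]
We have $2vh\le2\alpha v^2+h^2/(2\alpha)$, and we may take
$\lambda\ge256/\alpha$. The right side is then at most $h^2/\alpha$.
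\end{proof}

Let $\tilde Q(u,e,\zeta)=[Q(u,e,\zeta)-Q(u,-e,-\zeta)]/2$. It is odd in
$(e,\zeta)$, satisfies Lemma~\ref{lem:Q}(b), and equals $Q$ for $|e|\le1$.
Define the \emph{noise process} by
\begin{equation}\label{eq:xi}
\xi_0=0,\qquad
\xi_t=\xi_{t-1}+V_t^{-1}x_t\tilde Q(u_t,x_t^T\xi_{t-1},\zeta_t).
\end{equation}
We control it through its Lipschitz dependence on the driving noise, an
approach used for stochastic approximation by \citet{frikha}.

\begin{lem}[Noise]\label{lem:noise}
Fix an admissible sequence of length $N\le(K+1)T$, numbers $u_t\in[-S,S]$ and a
vector $x$. Let the $\zeta_t$ be independent Laplace variables. Outside a
negligible event,
\[
|x^T\xi_N|\le CL\|x\|_{V_N^{-1}}\qquad\text{and}\qquad
|x_t^T\xi_{t-1}|\le1/L\ \text{ for all }t\le N.
\]
In that case \eqref{eq:xi} also holds with $Q$ in place of $\tilde Q$.
\end{lem}

\begin{proof}
We use the following consequence of the Poincar\'e inequality for the Laplace
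law \citep{bl}. A function of independent Laplace variables that is
$1$-Lipschitz in the Euclidean norm deviates from its mean by more than $y$ with
probability at most $C'\exp(-y/C')$, where $C'$ is absolute.

By induction, $\xi_t$ is an odd function of $(\zeta_1,\dots,\zeta_t)$. By
Lemma~\ref{lem:stab}, $x^T\xi_t$ is Lipschitz with constant
$8\alpha^{-1/2}\|x\|_{V_t^{-1}}$. It therefore has mean zero, and
$|x^T\xi_t|\le CL\|x\|_{V_t^{-1}}$ except with probability $(AdT)^{-7}$. This
$C$ does not depend on $C_1$, so we can choose $C_1$ with
$CL\sqrt{2/\lambda}\le1/L$. A union bound over at most $CT^2$ pairs of a vector
and a time finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:single}]
Let $\mu$ be logistic, and put $u_t=x_t^T\theta^*$ and $e_t=\theta_t-\theta^*$.
Define $\zeta_t$ so that the residual in \eqref{eq:sgd} equals
$Q(u_t,x_t^Te_{t-1},\zeta_t)$. By Lemma~\ref{lem:Q}(a),(b), $\zeta_t$ is Laplace
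given the past, so these variables are independent. On the event of
Lemma~\ref{lem:noise}, $e_t$ and $\xi_t$ solve the same recursion with the same
noise. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:root}
\|e_n-\xi_n\|_{V_n}\le\|\theta^*\|_{V_0}\le S\sqrt\lambda.
\end{equation}
Hence $|x^Te_n|\le(CL+S\sqrt\lambda)\|x\|_{V_n^{-1}}\le\beta\|x\|_{V_n^{-1}}$.

For another link, apply Hoeffding's inequality to each coordinate of
$V_n^{-1/2}\Psi(\theta^*)$. Outside a negligible event,
$\|\Psi(\theta^*)\|_{V_n^{-1}}\le C\sqrt{dL}$. With $e=\bar\theta-\theta^*$,
\[
c_\mu\sum_t(x_t^Te)^2\le e^T[\Psi(\theta^*)-\Psi(\bar\theta)]
\le2\|e\|_{V_n}\|\Psi(\theta^*)\|_{V_n^{-1}}.
\]
For the convex choice of $\bar\theta$, the second inequality follows from the
optimality condition $e^T\Psi(\bar\theta)\ge0$. For the other choice it follows
from minimality of the norm. Thus
$\|e\|_{V_n}^2\le4\lambda S^2+C\sqrt{dL}\,\|e\|_{V_n}$, which gives
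$\|e\|_{V_n}\le\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

The \emph{design} of a batch consists of its contexts, its probed arms and the
indicators $I_t$ that a label was recorded. The sampling rule in Step~1 uses only
earlier batches and the current design. Conditionally on these, the labels of
batch $k$ are therefore independent Bernoulli variables with means $\mu(u_k)$,
and Lemma~\ref{lem:single} applies to each $\bar\theta_{a,k}$.

Let $x$ be a fresh context. Call it \emph{regular} if
$|x^T(\bar\theta_{a,i}-\theta^*_{a,i})|\le w_i(x,a)$ for all $a$ and $i\le K$.
This fails with probability at most $CAK(AdT)^{-5}\le C/T$. If $x$ is regular
and $(x,a)\in\cG_{k-1}$, then \eqref{eq:basic} gives
$|\log(\bar\nu_{k-1}/\nu_{k-1})|\le CK/L\le C$. So $\bar\nu_{k-1}$ and $\nu_k$
agree up to a constant factor at $(x,a)$.

Let $V_a^{(t)}\preceq V_{a,k}$ be the matrices before round $t$ of batch $k$,
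and let $a_t(x)$ be the arm that would be probed at context $x$. For regular
$x$, the sampling rule gives
\[
\max_a\ \omega\nu_k\one_{\cG_{k-1}}\|x\|^2_{V_{a,k}^{-1}}
\le C\,\omega\nu_k\|x\|^2_{(V_a^{(t)})^{-1}}\Big|_{a=a_t(x)}.
\]
The expectation of the right side is unchanged when $x$ is replaced by $x_t$. By
\eqref{eq:probe} it is at most $Cp_k^{-1}\E[I_t\ell_t]$, where
$\ell_t=\|x_t\|^2_{(V_a^{(t)})^{-1}}\le1$ with $a=a_t(x_t)$. Each label
increases $\sum_a\log\det V_a^{(t)}$ by
$\log(1+\alpha\ell_t)\ge\alpha\ell_t/2$, and the total increase is at most
$Ad\log(1+n)$. Averaging over $t$ and adding the irregular contexts, we obtain
\begin{equation}\label{eq:good}
\E\|\sqrt{\nu_k}\,\one_{\cG_{k-1}}w_k\|_\omega^2\le\frac{C\beta^2LAd}{np_k}.
\end{equation}
If $(x,a)\notin\cG_{k-1}$, the first $i$ with $w_i>1/L$ satisfies $i<k$,
$(x,a)\in\cG_{i-1}$ and $\nu_i\ge\nu_k$. Hence in all cases
\[
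\nu_k\min\{1,w_k^2\}\le L^2\sum_{i\le k}\nu_i\one_{\cG_{i-1}}w_i^2.
\]
Apply \eqref{eq:good} to each term, and use
$\sum_{i\le k}1/p_i\le1/(c_\mu p_k)$. \qed

\subsection{Proof of Theorem \ref{thm:pred}}\label{app:pred}

Fix $j$ and write $\eps=\eps_j(n)\le S$. If $\eps=0$, then $D_{j0}=0$ and the
estimate $0$ is exact. Assume $\eps>0$. Let $m$ be the number of fine-tuning
stages, and put $B_s=D_{j,i_{s-1}}$.

\paragraph{Step 1: the chosen layers.}
We have $B_1\le S$ and $B_{s+1}\le B_s/2$. Since $D_{jj}=0$, each $i_s$ exists
and is at most $j$. Every $i\le k_0$ has $D_{ji}\ge B_1$, and every
$i\le i_{s-1}$ has $D_{ji}\ge B_s$. Therefore $i_0\le k_0<i_1<\dots<i_m\le j$.

Let $1\le s\le m$. Minimality of $i_s$ gives $D_{j,<i_s}>B_s/2>\eps$, and
$i_s>k_0$ gives $Ad/(np_{i_s})>\eps^2$. As $\phi(D_{j,<i_s},np_{i_s})\le\eps$,
its middle term must be at most $\eps$. Hence
\begin{equation}\label{eq:mid}
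A^2B_s^2\le4np_{i_s}\eps^4.
\end{equation}
In particular, every nonzero index $i$ among $i_0,\dots,i_m$ has
$np_i\eps^2\ge1$. By \eqref{eq:K} it is at most $K$, so the required batches
exist. Also $\eps^2\ge1/T$ whenever data are used. Since $|\hat u_j-u_j|\le2S$,
one negligible event per arm contributes at most $C\eps^2$ to the bound.
Finally, Lemma~\ref{lem:design} and the choice of $k_0$ give
\begin{equation}\label{eq:w}
\E\|\sqrt{\nu_j}\min\{1,w_{i_0}\}\|_\omega^2\le C\gamma L^7\eps^2.
\end{equation}

Suppose $m=0$. For the logistic link, $D_{j,i_0}\le2\eps$. For other links we
claim that $D_{j,i_0}\le\sqrt d\,\eps$. This is clear if $k_0=j$. Otherwise
$D_{j,i_0}=D_{j,<k_0+1}$, and $\phi(D_{j,i_0},np_{k_0+1})\le\eps$ implies
\[
D_{j,i_0}\le\eps\qquad\text{or}\qquad
A^2D_{j,i_0}^2\le np_{k_0+1}\eps^4<Ad\eps^2.
\]
This proves the claim. By Lemma~\ref{lem:single},
$|\hat u_j-u_j|\le2\sqrt\gamma\,\eps+w_{i_0}$ outside a negligible event, and
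\eqref{eq:w} proves the theorem. From now on $m\ge1$, the link is logistic, and
we fix an arm $a$ and drop its index.

\paragraph{Step 2: noise and bias.}
The estimate $\hat\theta_j$ comes from one recursion. It runs through the labels
of batch $i_0$ in Step~1 (none if $i_0=0$), and then through the $m$ stages with
matrix $W$. We have
\[
\lambda I/2\preceq W\preceq S^2\lambda\eps^{-2}I,\qquad\text{and}\qquad
W\preceq V_{i_0}\ \text{ if }i_0\ge1.
\]
So the whole sequence is admissible, where we take $W$ as the initial matrix if
$i_0=0$.

Condition on the Step~1 batches before $i_0$, on the design of batch $i_0$, on
the designs of the uniform batches, and on $N_1,\dots,N_m$. The labels used are
still independent. As in the proof of Lemma~\ref{lem:single}, write the
residuals through $Q$ with independent Laplace variables $\zeta_t$. Here $u_t$
is the true predictor of the layer being processed. Let $\xi_t$ be the noise
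process \eqref{eq:xi} along the entire sequence, without restarts.
Lemma~\ref{lem:noise} applies to it. The conditional law of the $\zeta_t$ does
not depend on the conditioning variables, so they are independent of them.

We now define a bias process on all outcomes. Let $\varrho$ be the vector
$\bar\theta_{i_0}-\theta^*_{i_0}-\xi$ at the end of batch $i_0$ if it satisfies
the bound \eqref{eq:root}. Let $\varrho=0$ otherwise, and also if $i_0=0$. Put
\[
h_s=\theta^*_{i_{s-1}}-\theta^*_{i_s}+\one\{s=1\}\varrho,\qquad b^{(0)}=0.
\]
In stage $s$, index the rounds of uniform batch $i_s$ by $t=1,\dots,n$. Let
$I_t$ indicate a label for arm $a$, and keep $\xi$ unchanged when $I_t=0$. Let
$\bar\xi_t$ be the projection of $x_t^T\xi_{t-1}$ on $[-1/L,1/L]$. Define
$b_0=b^{(s-1)}+h_s$ and
\begin{align*}
b_t&=b_{t-1}+I_tW^{-1}x_ty_t,\\
y_t&=Q(u_t,\bar\xi_t+x_t^Tb_{t-1},\zeta_t)-Q(u_t,\bar\xi_t,\zeta_t).
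\end{align*}
For the analysis, continue $\xi$ and $b$ to $t=n$ with further independent
Laplace variables. The resulting path is independent of $N_s$. The next stage
starts from $\xi_{N_s}$ and $b^{(s)}=b_{N_s}$.

On the event of Lemma~\ref{lem:noise}, no truncation is active in a labelled
round that the algorithm uses. By induction, its iterate in stage $s$ then equals
$\theta^*_{i_s}+\xi_t+b_t$. In particular, with $\xi$ the final noise,
\begin{equation}\label{eq:split}
\hat\theta_j=\theta^*_{i_m}+\xi+b^{(m)}.
\end{equation}
Since $\|\theta^*_{i_{s-1}}-\theta^*_{i_s}\|_2\le3B_s/2$ and $B_s>2\eps$, we have
$\|h_s\|_W^2\le C\lambda B_s^2/\eps^2$ on all outcomes. By \eqref{eq:mid},
\begin{equation}\label{eq:jump}
\frac{A}{np_{i_s}}\|h_s\|_W^2\le\frac{C\lambda\eps^2}{A}.
\end{equation}

\paragraph{Step 3: one stage.}
We apply the usual analysis of gradient descent on smooth losses
\citep[cf.][]{srebro} to the bias. Define
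\[
\psi(u,e;v)=v^2\int_0^1(1-\eta)H(u,e+\eta v)\,d\eta,\qquad
\psi_t(v)=\psi(u_t,\bar\xi_t;v).
\]
Then $\psi_t(0)=\psi_t'(0)=0$ and $\psi_t''(v)=H(u_t,\bar\xi_t+v)$. So $\psi_t$
is convex and $\psi_t(v)\ge\alpha v^2$. At $v=x_t^Tb_{t-1}$, and for $C_1$ large,
\[
\E_{\zeta_t}y_t=-\psi_t'(v),\qquad
y_t^2\|x_t\|_{W^{-1}}^2\le128v^2/\lambda\le\psi_t(v)/L.
\]
Write $b^\circ=b^{(s-1)}$. Expanding the square and using convexity,
\begin{multline}\label{eq:step}
\E_{\zeta_t}\|b_t-b^\circ\|_W^2-\|b_{t-1}-b^\circ\|_W^2\\
\le I_t\big[2\psi_t(x_t^Tb^\circ)-(2-1/L)\psi_t(x_t^Tb_{t-1})\big].
\end{multline}
For the fixed arm $a$, define the potential
\[
\Phi_k(b)=\E_x\Big[\frac{\omega\nu_k}{\mu(u_k)}\,\psi(u_k,0;x^Tb)\Big].
\]
By Lemma~\ref{lem:Q}(d), $\psi_t(v)$ is within a factor $\exp(C/L)$ of
$\psi(u_t,0;v)$. We now average over the designs as well. The pair $(x_t,I_t)$
is independent of $b_{t-1}$ and $b^\circ$. By \eqref{eq:probe}, for either of
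these vectors $b$, the mean $\E[I_t\psi_t(x_t^Tb)]$ is within a factor
$\exp(C/L)$ of $(p_{i_s}/A)\,\E\Phi_{i_s}(b)$.

Sum \eqref{eq:step} over $t\le n$. Since $b_0-b^\circ=h_s$ and $N_s$ is uniform,
\eqref{eq:jump} gives
\begin{equation}\label{eq:stage}
\E\Phi_{i_s}(b^{(s)})\le\exp(C/L)
\Big[\E\Phi_{i_s}(b^{(s-1)})+\frac{C\lambda\eps^2}{A}\Big].
\end{equation}

\paragraph{Step 4: all stages.}
We have $\nu_{i_s}\le\nu_{i_{s-1}}$ and $|u_{i_s}-u_{i_{s-1}}|\le3B_s/2$. Since
$\log H$ and $\log\mu$ are Lipschitz,
\[
\Phi_{i_s}\le\exp(CB_s)\,\Phi_{i_{s-1}}\qquad\text{for }s\ge2.
\]
Iterate \eqref{eq:stage}, starting from $\Phi_{i_1}(b^{(0)})=0$. The product of
all factors is at most $\exp(Cm/L+C\sum_sB_s)\le C$, because $m\le K\le CL$ and
$\sum_sB_s\le2S$. Hence $\E\Phi_{i_m}(b^{(m)})\le CL^5\eps^2/A$. Restore the arm
index, bound the maximum over arms by the sum, and use $\nu_j\le\nu_{i_m}$ and
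$\psi\ge\alpha v^2$. This gives
\begin{equation}\label{eq:bias}
\E\|\sqrt{\nu_j}\,x^Tb_a^{(m)}\|_\omega^2\le CL^5\eps^2.
\end{equation}
For a fresh context, Lemma~\ref{lem:noise} gives
$|x^T\xi|\le CL\|x\|_{W_a^{-1}}\le C(w_{i_0}+\eps)$ outside a negligible event.
Also $D_{j,i_m}\le2\eps$. So by \eqref{eq:split}, outside a negligible event,
\[
|\hat u_j-u_j|\le C\big(\eps+\min\{1,w_{i_0}\}+|x^Tb_a^{(m)}|\big).
\]
The theorem follows from \eqref{eq:w} and \eqref{eq:bias}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $f=\nu_J$ and $g(x,a)=\max_{a'}f(x,a')-f(x,a)$, so that
$\Reg(T)=p_J\sum_tg(x_t,a_t)$. Every epoch that starts has $2^\ell\le T$.

\paragraph{Accuracy of the medians.}
Condition on the past at the start of epoch $\ell$. The $R=64L+1$ runs are
independent. Call a run good if
$\|\hat\nu_J-f\|_{\omega_\ell}^2\le\Gamma_\ell^2/4$. By \eqref{eq:whole}, this has
probability at least $7/8$. By Hoeffding's inequality, at least $3R/4$ runs are
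good, except with probability $\exp(-R/32)\le\delta/(2T)$.

At each $(x,a)$, at least half of the runs have absolute error no smaller than
the median has. At least $R/4$ of these runs are good. Therefore
$(\hat f_{\ell+1}-f)^2\le(4/R)\sum_{\mathrm{good}}(\hat\nu_J-f)^2$ pointwise. With
probability at least $1-\delta/2$, every completed epoch thus satisfies
\begin{equation}\label{eq:med}
\|\hat f_{\ell+1}-f\|_{\omega_\ell}^2\le\Gamma_\ell^2.
\end{equation}

\paragraph{Accuracy of the gaps.}
Let $M_\ell(x)=\max_a\{|\hat f_\ell-f|-g/2\}\ge0$. Then
$|\max_a\hat f_\ell-\max_af|\le M_\ell$, and so
\begin{equation}\label{eq:gap}
|\hat g_\ell-g|\le2M_\ell+g/2.
\end{equation}
We show by induction that $\E_xM_\ell\le8\Gamma_\ell$ under \eqref{eq:med}. As
$\eps_j(1)\ge\phi(D_{j0},1)\ge D_{j0}/S$, \eqref{eq:tele} gives
$|\hat f_0-f|\le\Gamma_0$ for $C_3$ large. This is the base case. It also gives
$g\le2\Gamma_0$, because $\hat f_0$ is constant.

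For the inductive step, the AM--GM inequality and \eqref{eq:gap} give
\[
|\hat f_{\ell+1}-f|-\frac{2\omega_\ell(\hat f_{\ell+1}-f)^2}{\Gamma_\ell}
\le\frac{\Gamma_\ell}{8\omega_\ell}
=\frac{\Gamma_\ell+\hat g_\ell}8
\le\frac{\Gamma_\ell}8+\frac g2+\frac{M_\ell}4.
\]
By \eqref{eq:med} and \eqref{eq:scale},
$\E_xM_{\ell+1}\le3\Gamma_\ell+\E_xM_\ell/4\le5\Gamma_\ell\le8\Gamma_{\ell+1}$.

\paragraph{Summing the regret.}
Whichever arm is probed, the arm played has expected estimated gap
$\omega_\ell\hat g_\ell\le\Gamma_\ell$. By \eqref{eq:gap},
$g\le2\hat g_\ell+4M_\ell$. Under \eqref{eq:med}, each round of epoch $\ell$
therefore has $\E_{t-1}g(x_t,a_t)\le34\Gamma_\ell$. The epoch has
$2KR2^\ell\le CL^22^\ell$ rounds, so \eqref{eq:scale} gives
\[
\sum_t\E_{t-1}g(x_t,a_t)\le CL^2\sum_{2^\ell\le T}\sqrt{2^\ell T}\,\Gamma(T)
\le CL^2T\,\Gamma(T).
\]
For $X\in[0,1]$ we have $\E\exp(X)\le\exp(2\E X)$. Apply this conditionally to
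$X=g(x_t,a_t)/(2\Gamma_0)$ and use Markov's inequality. With probability at least
$1-\delta/2$,
\[
\sum_tg(x_t,a_t)\le2\sum_t\E_{t-1}g(x_t,a_t)+2\Gamma_0\log(2/\delta).
\]
As $\Gamma_0\le\sqrt T\,\Gamma(T)$, we obtain $\Reg(T)\le CL^2Tp_J\Gamma(T)$.
Together with $\Reg(T)\le Tp_J$, this is the first claim.

For $\delta=1/T$, the failure event adds at most $2p_J\Gamma_0$ to the
expectation, which is absorbed in the same way. Finally,
$\eps_j(T)\le\sqrt{Ad/(Tp_j)}$, and $\sum_jp_j^{-1/2}\le Cp_J^{-1/2}$ by
\eqref{eq:basic}. Hence $\cR(T)\le C\sqrt{AdTp_J}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $L_0=\log(AdT)$. We hide the differences between arms in the layers from
some $k$ onward, and spread them over $N$ contexts.

\paragraph{Choice of $k$ and $N$.}
By \eqref{eq:K}, $\phi(q,Tp_k)=q$ for $k>K$ and $q\le S$. Since $D_{j,<k}$ is
nonincreasing in $k$, the maximum defining $\eps_j(T)$ is attained at some
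$k\le K+1$.

Let $\phi_N(q,n)=\min\{q,\,q\sqrt{A/N},\,\sqrt{NA/n}\}$. The real number
$N^*=\max\{1,n\phi(q,n)^2/A\}$ lies in $[1,d]$, and substitution gives
$\phi_{N^*}(q,n)\ge\phi(q,n)$. The largest power of two $N\le\min\{N^*,d-1\}$ is
at least $N^*/4$, so it has $\phi_N(q,n)\ge\phi(q,n)/2$. There are at most
$CL_0^2$ pairs $(k,N)$ in question. One of them therefore satisfies
\begin{equation}\label{eq:pigeon}
\sum_{j=1}^J\phi_N(D_{j,<k},Tp_k)\ge cL_0^{-2}\sum_{j=1}^J\eps_j(T).
\end{equation}

\paragraph{The instances.}
Let $B=2N/A+\log_2(8A)$. For a small constant $\eta\le1/10$, put
\[
h_j=\eta\min\Big\{\frac{D_{j,<k}}{\sqrt B},\ \sqrt{\frac{NA}{Tp_k}}\Big\},
\qquad0\le j\le J.
\]
Then $h_j=0$ for $j<k$. The distance to a set is $1$-Lipschitz, so
$|h_j-h_l|\le\eta D_{jl}/\sqrt B$. Take orthonormal $v_0,\dots,v_N\in\R^d$, and
let the context be uniform on the points $x^{(i)}=(v_0+v_i)/\sqrt2$, $i\in[N]$.
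For $\pi\in[A]^N$, set
\[
\theta^*_{a,j}=\sqrt2\Big[(\bar u_j-h_j)v_0+h_j\sum_{i:\pi_i=a}v_i\Big].
\]
Thus $u_j(x^{(i)},a)=\bar u_j-h_j\one\{a\ne\pi_i\}\in[-S,\bar u_j]$, and every
$\pi$ defines a funnel bandit that respects the caps.

Call $\pi$ \emph{balanced} if no arm occurs in it more than $B$ times. A balanced
$\pi$ satisfies Assumption~\ref{a:sim}, since
\[
\|\theta^*_{a,j}-\theta^*_{a,l}\|_2
\le\sqrt2\big[|\bar u_j-\bar u_l|+2\sqrt B\,|h_j-h_l|\big]
\le\sqrt2\Big(\frac12+\frac15\Big)D_{jl}\le D_{jl}.
\]
Draw $\pi$ uniformly. The number $X$ of occurrences of a given arm satisfies
$\E2^X\le\exp(N/A)$, so $\Pr(X>B)\le1/(8A)$. Hence $\pi$ is balanced with
probability at least $7/8$.

At $x^{(i)}$, every arm other than $\pi_i$ has the same gap $\Delta$. By
\eqref{eq:basic}, \eqref{eq:pigeon} and $B\le CL_0\max\{1,N/A\}$,
\[
\Delta\ge p_J\Big[1-\exp\Big(-c\sum_jh_j\Big)\Big]
\ge c\,\eta\,L_0^{-5/2}\,\cR(T)/T.
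\]

\paragraph{Information.}
We use the averaging argument of \citet{acfs}. By the chain rule over layers, the
KL divergence from the outcome of a suboptimal arm to that of the optimal arm is
at most
\[
\sum_jp_{j-1}\frac{(\rho_j-\mu_j(\bar u_j-h_j))^2}{\rho_j(1-\rho_j)}
\le C\sum_{j\ge k}p_jh_j^2\le\frac{C\eta^2NA}{T}.
\]
Fix $i$ and the other coordinates of $\pi$. Let $\mathbb P_a$ be the law of the
history when $\pi_i=a$. Let $\mathbb P_0$ be its law when all arms at $x^{(i)}$
have predictors $\bar u_j-h_j$. The context $x^{(i)}$ appears $T/N$ times in
expectation, so
\[
\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\eta^2.
\]
For $\eta$ small, Pinsker's and Jensen's inequalities bound the average total
variation distance by $1/8$.

The probability that the agent would choose $a$ at $x^{(i)}$ in round $t$ is a
function of the past, and these functions sum to one over $a$. Given
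$x_t=x^{(i)}$, the agent therefore chooses $\pi_i$ with probability at most
$1/A+1/8\le5/8$. The regret averaged over $\pi$ is thus at least $3T\Delta/8$.
Unbalanced $\pi$ contribute at most $T\Delta/8$. So some balanced $\pi$ has
expected regret at least $T\Delta/4$. \qed

\subsection{Proof of Corollary \ref{cor}}

The function $\phi(q,n)$ is nonincreasing in $n$. In $q$ it is nondecreasing,
concave and zero at the origin, hence subadditive.

The sequential class is exactly the class of Assumption~\ref{a:sim} for the
stated $D$, and $D_{j,<k}=q_k+\dots+q_j$ for $k\le j$. Subadditivity gives
$\eps_j(T)\le\sum_{i\le j}\phi(q_i,Tp_i)$. Conversely, each term with $i\le K$ is
at most $\eps_j(T)$. If $j>K$, the remaining terms add up to
\[
D_{j,<K+1}=\phi(D_{j,<K+1},Tp_{K+1})\le\eps_j(T).
\]
So $\eps_j(T)$ and $\sum_{i\le j}\phi(q_i,Tp_i)$ agree within a factor $K+1$. Sum
over $j$ and apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

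The clustered class is contained in the class defined by $D$. It contains the
class defined by $D/2$: take as center the vector $\theta^*_{a,l}$, $0\le l\le J$,
with the smallest $q_l$. Halving $D$ decreases $\cR(T)$ by at most a factor of
two, so both theorems apply. Finally, $D_{j,<k}=q_j+\min_{i<k}q_i$ for $k\le j$.
By monotonicity and subadditivity, $\eps_j(T)$ is within a factor of two of the
bracket in the statement. \qed

\end{document}
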